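# The Memory Cost of Online Selection from Policy Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy portfolio for a robust Markov decision process is certified as if an oracle chose its best member. We determine, up to logarithmic factors, the worst-case memory needed to replace the oracle by a selector that learns from repeated episodes. Fix the discount factor and the dimension $d$ of the uncertainty polytope, and let rewards lie in $[0,1]$. Every portfolio has a randomized selector with $\tilde O(\varepsilon^{-\max\{d,2\}/2})$ memory states whose long-run value is within $\varepsilon$ of the best member in every environment. The bound is independent of the sizes of the model and the portfolio, and it needs no rectangularity, reachability, or gap assumption. Its exponent is optimal among all finite-state controllers. For $d\ge2$, it is the exponent needed merely to name a good policy. This selector may take very long to commit. Under a coverage assumption with probability $p$, we show that $\tilde O(\varepsilon^{-(d+1)/2})$ states suffice to commit after $\tilde O(\varepsilon^{-2}/p)$ expected episodes.

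## 1 Introduction

A *robust Markov decision process* (RMDP) describes a system whose transition probabilities are only known to lie in a given set. If those probabilities stay fixed, a controller can learn about them after deployment. Engelen, Junges, Pérez, and Suilen (2026) proposed *adaptive policy portfolios* as a finite and certifiable way to do so. A set of memoryless policies is validated offline, and a selector chooses among them online.

Their certificate is the portfolio's robust regret, which credits it with its best member in each environment. The selector is left outside this guarantee. It is also not finite, since their bandit algorithm keeps running statistics for every member. We ask how small the *whole* adaptive controller can be if it must deliver the certified value.

As a motivating example, take two unknown probabilities, as in the benchmarks of Engelen et al. A portfolio divides the parameter square into regions on which different members are best. Across a boundary, the loss from a wrong choice can grow linearly. A general-purpose estimate of the parameters therefore needs accuracy $\varepsilon$, and it takes about $\varepsilon^{-2}$ values. Testing the members directly looks no better. A single straight boundary needs about $1/\varepsilon$ memory states, and regret $\varepsilon$ can require about $1/\varepsilon$ members.

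We show that $\tilde O(1/\varepsilon)$ states handle all these boundaries together, whatever their number and shape. Table 1 gives the bounds in every dimension.

| Task | Memory states | Episodes before commitment | Extra assumption |
|---|---|---|---|
| Meet a portfolio's certificate within $\varepsilon$ | $\tilde O(\varepsilon^{-\max\{d,2\}/2})$ | finite almost surely | none |
| Attain regret $\varepsilon$ with any finite-state controller | $\Omega(\varepsilon^{-\max\{d,2\}/2})$ in the worst case | unrestricted | none |
| Meet the certificate quickly | $\tilde O(\varepsilon^{-(d+1)/2})$ | $\tilde O(\varepsilon^{-2}/p)$ in expectation | $p$-covering portfolio |

*Table 1: Memory of online selection (Theorems 1, 2, and 4). Rewards lie in $[0,1]$, and constants depend only on $d$ and the discount factor.*

**Contributions.**

1. We show that every portfolio certificate can be met, up to $\varepsilon$ and in the long run, by a finite selector that plays only portfolio members. Its number of states does not depend on the model size or the portfolio size.
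2. We prove that the resulting memory exponent is optimal. For $d\ge2$, learning the environment costs only a polylogarithmic factor more states, in the worst case, than being told it. This fails for $d=1$.
3. For covering portfolios, we give a selector that commits quickly at the price of at most $\varepsilon^{-1/2}$ times as many states.

The main text explains the arguments, and the appendix contains the full proofs.

### Related Work

Engelen et al. (2026) classify the complexity of portfolio certification and synthesis, and they study identification experimentally. Lutz et al. (2026) optimize small policy sets against finitely many environments. Suilen and Pérez (2026) classify the evaluation and synthesis of finite-state controllers in RMDPs. Our question is instead how many states a controller needs for a given regret.

Learning with finitely many states goes back to work on hypothesis testing (Hellman and Cover 1970) and two-armed bandits (Cover and Hellman 1970). An $m$-state machine estimates a coin's bias with optimal squared error $\Theta(1/m)$ (Samaniego 1973; Leighton and Rivest 1986), even without randomization (Berg, Ordentlich, and Shayevitz 2021). Berg et al. (2024) survey the area. We measure memory in the same way, and our lower bound for $d=1$ is in essence that of Hellman and Cover. The new difficulty is that a portfolio's loss need not be quadratic. It can grow linearly across many curved boundaries.

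The exponent $d/2$ is classical in the approximation of convex bodies (Dudley 1974; Bronshteyn and Ivanov 1975). Our nets resemble the Macbeath-region and Hilbert-metric hierarchies of Arya, da Fonseca, and Mount (2017) and Abdelkader and Mount (2018). We count their points by Dudley's method, using the parametrization of Minty (1962). We also borrow barycentric spanners (Awerbuch and Kleinberg 2008), volume sampling (Deshpande et al. 2006), and the splitting of monomials into two small families (Lovett 2011). Learning fine information before coarse information is familiar from phase estimation (Kitaev 1995).

## 2 Problem Statement

An RMDP is a tuple $(S,A,\mathcal U,R,s_\iota,\gamma)$. The sets $S$ and $A$ of states and actions are finite, $R\colon S\times A\to[0,1]$ is the reward, $s_\iota$ is the initial state, and $\gamma\in(0,1)$ is the discount. The set $\mathcal U$ is a convex polytope of transition vectors $u(s,a,s')$, called *realizations*. The *dimension* $d\ge1$ of the RMDP is that of the affine hull of $\mathcal U$. In particular, an affine parametric MDP with $d$ parameters has dimension at most $d$. A pair $(s,a)$ is a *choice*. It is *uncertain* if its row $u(s,a,\cdot)$ varies over $\mathcal U$.

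Write $V_u^\pi$ for the discounted value of a policy $\pi$ at $s_\iota$, and $V_u^*$ for the optimal value. A *portfolio* $\Pi$ is a finite nonempty set of memoryless randomized policies. Its value and robust regret are
$$V_u^\Pi=\max_{\pi\in\Pi}V_u^\pi,\qquad \mathrm{Rreg}(\Pi)=\sup_{u\in\mathcal U}\bigl(V_u^*-V_u^\Pi\bigr).$$

**Deployment.** Nature fixes $u$ once, and the system is run in repeated episodes from $s_\iota$. In each step, the agent acts, receives its reward, and sees the successor. The episode then ends with probability $1-\gamma$. An episode under $\pi$ thus has expected total reward $V_u^\pi$.

**Definition 1 (Controller).** A *finite-state controller* $\mathcal C$ has a finite set of memory states and an initial distribution on it. It draws each action from a distribution determined by its memory state and the current state. It draws its next memory state from a distribution determined by its memory state, the observed transition, and whether the episode has ended. Memory persists between episodes.

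The memory states at the starts of episodes form a finite Markov chain. Hence the average expected reward per episode has a limit $V_u^{\mathcal C}$. We put $\mathrm{Rreg}(\mathcal C)=\sup_u(V_u^*-V_u^{\mathcal C})$. A controller has no clock. Its size is its number of memory states, and its fixed probability tables are not counted.

**Definition 2 (Selector).** A *$\Pi$-selector* is a controller in which each memory state is labeled by a member of $\Pi$ and acts as that member does. The label may change only between episodes. The selector *commits* when it enters an absorbing memory state.

If a selector commits almost surely, then $V_u^{\mathcal C}$ is the expected value of the member to which it commits.

**Problem 1 (Finite-memory selection).** Given $\Pi$ and $\varepsilon$, how many memory states does a $\Pi$-selector need so that $V_u^{\mathcal C}\ge V_u^\Pi-\varepsilon$ for all $u\in\mathcal U$?

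## 3 Memory Complexity

Put $\bar d=\max\{d,2\}$. Implicit constants depend only on $d$ and $\gamma$, and a tilde hides powers of $\log(1/\varepsilon)$.

### 3.1 Meeting the Certificate

**Theorem 1 (Selection).** For every RMDP of dimension $d$, every portfolio $\Pi$, and every $\varepsilon\in(0,\frac12]$, there is a $\Pi$-selector $\mathcal C$ with
$$O\bigl(\varepsilon^{-\bar d/2}\log^{2d+1}(1/\varepsilon)\bigr)$$
memory states such that, under every $u\in\mathcal U$, it commits almost surely and $V_u^{\mathcal C}\ge V_u^\Pi-\varepsilon$. In particular, $\mathrm{Rreg}(\mathcal C)\le\mathrm{Rreg}(\Pi)+\varepsilon$.

The theorem includes realizations at which transitions vanish and some parameters become unobservable. Section 4 describes the construction, and Appendix D completes the proof.

### 3.2 Lower Bounds

**Theorem 2 (Lower bounds).** Fix $\gamma\in(0,1)$.

(a) For every $d\ge1$ and $0<\varepsilon<\gamma/(12d)$, there is a three-state RMDP of dimension $d$ in which every controller of regret at most $\varepsilon$ has at least $(\gamma/(12d\varepsilon))^{d/2}$ memory states. Every portfolio of regret at most $\varepsilon$ has at least that many members.

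(b) There is a three-state RMDP of dimension one with a two-member portfolio of regret zero, in which every $m$-state controller has regret at least $\gamma/(24m)$.

*Proof sketch.* Part (a) uses a $d$-dimensional version of the actuator example of Engelen et al. Part (b) asks whether a coin favors heads or tails. See Appendix E. ∎

The portfolio of all memoryless deterministic policies has regret zero. Applying Theorem 1 to it gives the following.

**Corollary 3.** Over RMDPs of dimension $d$ and discount $\gamma$, the worst-case number of memory states needed for robust regret $\varepsilon$ is $\tilde\Theta(\varepsilon^{-\bar d/2})$.

### 3.3 Fast Selection

Theorem 1 uses rejection sampling, whose acceptance probability can be exponentially small in $1/\varepsilon$. Its running time also depends on how rarely informative choices are reached. The next result bounds the time under a coverage assumption.

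Call a choice *used* if some member plays it with positive probability under some realization. Call $\Pi$ *$p$-covering*, for $p\in(0,1]$, if each used uncertain choice has a member that plays it during an episode with probability at least $p$ under every realization.

**Theorem 4 (Fast selection).** If $\Pi$ is $p$-covering, then the guarantee of Theorem 1 is also met by a $\Pi$-selector with $O(\varepsilon^{-(d+1)/2}\log(1/\varepsilon))$ memory states that commits after $O(p^{-1}\varepsilon^{-2}\log^2(1/\varepsilon))$ episodes in expectation.

*Proof sketch.* Descend a hierarchy of nets, comparing neighboring points by random walks. A single walk may need about $1/\varepsilon$ states, but a packing argument shows that the average walk needs only about $\varepsilon^{-1/2}$. See Appendix F. ∎

## 4 Selector Construction

**Reducing to coins.** The selector first picks at most $d$ observable transition events that determine every row relevant to the portfolio. Which events work depends on $u$, but a list of polylogarithmically many tuples suffices. The task then becomes the following. Given $d$ coins with unknown log-biases $x$, find an affine minorant of a known convex function that is nearly tight at $x$.

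**Measuring distance by regret.** Two parameter vectors are close at scale $t$ if every minorant has a comparable gap at both, once $t$ is added to each gap. A net at scale $\varepsilon$ has $O(\varepsilon^{-d/2})$ points. Only $O((t/\varepsilon)^{d/2})$ of them are close to any given point at scale $t$.

**Sampling in two halves.** We sample a net point close to $x$ at scale $t$ by weighting each point with a monomial of degree $\tilde O(1/t)$ in the biases. There are $\tilde O(t^{-d})$ such monomials. Each is a product of two factors from families of size $\tilde O(t^{-\bar d/2})$, and the sampler stores only one factor at a time. The sampled point is known only during the transition between the two halves.

**Learning from fine to coarse.** The finest sampler already fills the memory, so there is no room to store its result. The selector keeps a constant number of bits about the result and reconstructs the rest using coarser samplers.

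> **Algorithm 1: Fine-to-coarse selection**
> 1. Sample a net point $z$ at scale $\varepsilon$. Store only a color that distinguishes $z$ from its neighbors at scale $2\varepsilon$.
> 2. For $t=2\varepsilon,4\varepsilon,\dots$, sample a point at scale $t$. During the sampling transition, recover $z$ from this point and the stored color. Replace the color by one that distinguishes $z$ at scale $2t$.
> 3. If any sampler rejects, restart. After the last scale, commit to the member assigned to $z$.

At scale $t$, the color takes $O((t/\varepsilon)^{d/2})$ values and the sampler has $\tilde O(t^{-\bar d/2})$ states. The product is $\tilde O(\varepsilon^{-\bar d/2})$ at every scale.

## 5 Conclusion

The oracle in a portfolio's certificate can be replaced by a finite controller. For fixed dimension and discount, the worst-case cost is $\tilde\Theta(\varepsilon^{-\max\{d,2\}/2})$ memory states. Our results establish existence and do not bound the cost of computing the selector's tables. The exact logarithmic factors remain open. So does the question whether, for $d\ge2$, the optimal exponent is compatible with polynomially many episodes.

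## Appendix A. Conventions and Primitives

Put $H=1/(1-\gamma)$ and $X=[-1,1]^d$. For vectors, $|\cdot|$ is the Euclidean norm. We construct selectors with loss $O(\varepsilon)$, and rescaling $\varepsilon$ by a constant gives the stated theorems.

**Spanners.** Every finite set of vectors contains a basis of its span in which all vectors of the set have coefficients in $[-1,1]$. To see this, choose a basis of largest absolute determinant and apply Cramer's rule. We call such a basis a *spanner*.

**Coin machines.** A *coin machine* has finitely many states and access to $d$ coins. Each nonfinal state flips a specified coin and draws the next state from a distribution determined by the state and the outcome. The outcome may be ignored. Final states carry outputs.

**Envelopes.** An *envelope* is a nonempty indexed family $\mathcal L$ of affine functions on $\mathbb R^d$, with slopes of norm at most one, such that $W=\sup_{\ell\in\mathcal L}\ell$ is finite. Then $W$ is convex and $1$-Lipschitz. Write
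$$\operatorname{gap}(\ell,x)=W(x)-\ell(x).$$

Call functions $F_\pi\colon\Theta\to[0,H]$, for $\pi\in\Pi$ and $\Theta\subseteq X$, *$K$-regular* if for every $\pi$ and $x'\in\Theta$ there is a vector $g$ with $|g|\le K$ and
$$F_\pi(x)\ge F_\pi(x')+\langle g,x-x'\rangle-K|x-x'|^2\qquad(x\in\Theta).\tag{1}$$

**Lemma 5 (Linearization).** For $K$-regular functions, there is an envelope whose elements $\ell$ are labeled by members $\pi(\ell)$ so that
$$\max_\pi F_\pi(x)-F_{\pi(\ell)}(x)\le K(1+2\sqrt d)\operatorname{gap}(\ell,x)\qquad(x\in\Theta).$$

*Proof.* Put $K'=K(1+2\sqrt d)$. For each $\pi$ and $x'$, take $g$ from (1) and give the label $\pi$ to
$$\ell(x)=\bigl(F_\pi(x')+K|x'|^2+\langle g+2Kx',x-x'\rangle\bigr)/K'.$$
Its slope has norm at most one. By (1), $K'\ell(x)\le F_\pi(x)+K|x|^2$ on $\Theta$, with equality at $x'$. Hence $K'W(x)=\max_\pi F_\pi(x)+K|x|^2$ on $\Theta$. Subtracting proves the claim. ∎

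## Appendix B. From RMDPs to Coins

Put $\tau=\lceil H\log(1/\varepsilon)\rceil$, so that $\gamma^\tau\le\varepsilon$, and put $\delta=\varepsilon/(|S||A|)$. A choice is *relevant at $u$* if some member plays it within the first $\tau$ steps of an episode with probability at least $\delta$.

**Definition 3 (Probes and frames).** A *probe* is a tuple $f=(\pi,s,a,G)$ with $\pi\in\Pi$ and $G\subseteq S$. It has three associated objects.

- Its *bias* is $f(u)=\sum_{s'\in G}u(s,a,s')$.
- Its *direction* $f^\circ$ is the restriction of this linear functional to the span of $\mathcal U-\mathcal U$.
- Its *reach* $r_f(u)$ is the probability that $\pi$ plays $(s,a)$ within the first $\tau$ steps of an episode.

A *frame* is a tuple $\phi=(f_1,\dots,f_j)$ of probes with linearly independent directions, where $0\le j\le d$. Put $r_\phi=\prod_i r_{f_i}$. The frame *controls* a probe $f$ if $f^\circ=\sum_ic_if_i^\circ$ with all $|c_i|\le2$. It controls a choice if it controls every probe at that choice.

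**Lemma 6 (Short list of frames).** There are a list $\mathcal F$ of at most $b=(d\tau+1)^d$ frames and a distribution $\lambda$ on it with the following property. For every $u\in\mathcal U$, we have $\sum_{\phi\in\mathcal F}\lambda_\phi r_\phi(u)>0$, and a frame drawn proportionally to $\lambda_\phi r_\phi(u)$ controls all choices relevant at $u$ with probability at least $1-\varepsilon$.

*Proof.* Let $\operatorname{vol}(\phi)$ be the $j$-dimensional volume spanned by the directions of $\phi$, with value one for the empty frame. There are finitely many frames. We can therefore choose $\Gamma$ so large that $w(\phi)=\Gamma^j\operatorname{vol}(\phi)$ at least doubles whenever a probe with an independent direction is appended.

Suppose $\phi$ fails to control a choice relevant at $u$. Then it fails to control some probe $f$ with $r_f(u)\ge\delta$. If $f^\circ$ lies outside the span of the frame, append $f$. Otherwise some $|c_i|>2$, and we replace $f_i$ by $f$, which multiplies the volume by $|c_i|$. Since reaches are at most one, the resulting frame $\phi'$ satisfies
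$$w(\phi')\ge2w(\phi),\qquad r_{\phi'}(u)\ge\delta\,r_\phi(u).$$
Choose $k$ with $2^k\delta\ge b/\varepsilon$ and put $P_\phi=w(\phi)^kr_\phi$. Then $P_\phi(u)\le(\varepsilon/b)P_{\phi'}(u)$.

Each $P_\phi$ is a polynomial of degree at most $d\tau$ on the $d$-dimensional affine hull of $\mathcal U$. These polynomials span a space of dimension at most $b$. Let $\mathcal F$ index a spanner, and put $P=\sum_{\phi\in\mathcal F}P_\phi$. All the polynomials are nonnegative on $\mathcal U$, so every frame $\psi$ satisfies $P_\psi\le P$ there. The empty frame gives $P\ge1$.

Each listed frame that fails at $u$ now has $P_\phi(u)\le(\varepsilon/b)P(u)$. Together, these frames have weight at most $\varepsilon P(u)$. Take $\lambda_\phi$ proportional to $w(\phi)^k$. ∎

For a frame $\phi$, put $\theta(u)=(f_1(u),\dots,f_j(u),0,\dots,0)\in[0,1]^d$.

**Lemma 7 (Surrogate values).** For each frame $\phi$, there are $16dH^3$-regular functions $F_\pi$ on $\theta(\mathcal U)$ such that
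$$|F_\pi(\theta(u))-V_u^\pi|\le2H\varepsilon\qquad(\pi\in\Pi)$$
whenever $\phi$ controls all choices relevant at $u$.

*Proof.* Fix $u_0\in\mathcal U$. Let $\tilde u$ agree with $u$ on controlled choices and with $u_0$ elsewhere. On a controlled choice, the probability of any set $G$ differs between $u$ and $u'$ by at most $2\|\theta(u)-\theta(u')\|_1$. Hence $\tilde u$ is an affine function of $\theta(u)$, and each of its rows is $4\sqrt d$-Lipschitz from the Euclidean norm to $\ell_1$. Define $F_\pi(\theta(u))=V_{\tilde u}^\pi$.

Let $P,P'$ be the surrogate transition matrices of $\pi$ at $\theta,\theta'$. Put $\Delta=P-P'$, $M=(I-\gamma P)^{-1}$, and $M'=(I-\gamma P')^{-1}$. Applying the resolvent identity twice gives
$$M=M'+\gamma M'\Delta M'+\gamma^2M'\Delta M'\Delta M.$$
In the maximum row-sum norm, $\|M\|=\|M'\|=H$ and $\|\Delta\|\le4\sqrt d\,|\theta-\theta'|$. Apply the identity to the reward vector and read the entry at $s_\iota$. The second term is a linear function of $\theta-\theta'$ of norm at most $4\sqrt dH^2$. The third has absolute value at most $16dH^3|\theta-\theta'|^2$. This proves regularity.

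Couple episodes of $\pi$ under $u$ and $\tilde u$ until an uncontrolled choice is played. If every uncontrolled choice is irrelevant, this happens with probability at most $\gamma^\tau+|S||A|\delta\le2\varepsilon$. The expected remaining reward then lies in $[0,H]$ in both models, which gives the error bound. ∎

**Simulating a coin machine.** Suppose each probe's member plays that probe's choice with positive probability. To flip coin $i$, run the member of $f_i$ until its choice is played, and record whether the successor lies in the probe's set $G$. Make the machine's transition at the end of that episode. Coins with $i>j$ return tails after one arbitrary episode.

Given the past, each flip of coin $i$ has bias $\theta_i(u)$. The simulation plays only portfolio members and changes them only between episodes. It uses three memory states per machine state, for no outcome yet, heads, and tails.

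## Appendix C. On the Geometry of Near-Optimality

Fix an envelope. For $t\in(0,1]$ and $x,z\in X$, define the pseudometric
$$\rho_t(x,z)=\sup_{\ell\in\mathcal L}\left|\log\frac{t+\operatorname{gap}(\ell,x)}{t+\operatorname{gap}(\ell,z)}\right|.$$
Gaps are nonnegative and $2$-Lipschitz, so for $s\le t$,
$$\rho_t\le\rho_s\le\rho_t+\log(t/s),\qquad\rho_t\le\log(1+4\sqrt d/t).\tag{2}$$
For each $z\in X$, fix $\ell_z\in\mathcal L$ with $\operatorname{gap}(\ell_z,z)\le\varepsilon$. Then
$$\operatorname{gap}(\ell_z,x)\le\min\bigl\{2\varepsilon e^{\rho_\varepsilon(x,z)},\ \varepsilon+4\sqrt d\bigr\}.\tag{3}$$
It therefore suffices to find, with probability $1-\varepsilon$, a point at bounded $\rho_\varepsilon$-distance from $x$.

### C.1 Affine Scores

We use the existence of self-concordant barriers (Nesterov and Nemirovskii 1994, Theorem 2.5.1) and their standard properties (Nesterov 2004, Sections 4.1–4.2). Every nonempty open convex set $\Omega\subset\mathbb R^{d+1}$ containing no line has a $C^3$ function $B$ with positive definite Hessian that satisfies the following. Here $\nu\ge1$ depends only on $d$, the point $p$ is any point of $\Omega$, and $\|v\|_p^2=v^\top\nabla^2B(p)v$.

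- **(B1)** If $\|q-p\|_p<1$, then $q\in\Omega$.
- **(B2)** For $q\in\Omega$ and $r=\|q-p\|_p$, we have $B(q)-B(p)-\langle\nabla B(p),q-p\rangle\ge r-\log(1+r)$.
- **(B3)** For $q\in\Omega$, we have $\langle\nabla B(p),q-p\rangle\le\nu$.

Put $c_0=1/25$ and $r_0=\log(2\nu)$.

**Lemma 8 (Scores).** For each $t\in(0,1]$, there are affine functions $h_z^t$, for $z\in X$, whose slopes $g_t(z)$ are continuous in $z$ and which have the following properties. For $x,z\in X$, put
$$D_t(x,z)=h_x^t(x)-h_z^t(x),$$
$$\bar D_t(x,z)=D_t(x,z)+D_t(z,x)=\langle g_t(x)-g_t(z),x-z\rangle.$$
Then:

(a) $|g_t(z)|\le\nu/t$.

(b) $D_t\ge0$, and $D_t(x,z)\le2c_0$ implies $\rho_t(x,z)\le r_0$.

(c) $e^{\rho_t}\le2\nu(1+\bar D_t)$ and $\bar D_t\le4\nu^2e^{\rho_t}$.

*Proof.* Take a barrier $B$ for $\Omega=\{(x,y):\|x\|_\infty<3,\ y>W(x)\}$. Fix $x\in X$, and write $\beta(y)=B(x,y)$ and $s=y-W(x)$. Applying (B3) vertically in both directions gives $0\le-\beta'(y)\le\nu/s$. Since $(x,W(x))\notin\Omega$, (B1) gives $\beta''(y)\ge s^{-2}$. Integrating from $y$ to infinity yields $-\beta'(y)\ge1/s$.

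There is therefore a unique $y_x$ with $\beta'(y_x)=-1/t$, and it satisfies
$$t\le y_x-W(x)\le\nu t.$$
It depends continuously on $x$ by the implicit function theorem. Put $p_x=(x,y_x)$, write $\nabla B(p_x)=(g_t(x),-1/t)$, and define
$$h_z^t(x)=y_z/t+B(p_z)+\langle g_t(z),x-z\rangle.$$
With $r=\|p_x-p_z\|_{p_z}$, substitution and (B2) give
$$D_t(x,z)=B(p_x)-B(p_z)-\langle\nabla B(p_z),p_x-p_z\rangle\ge r-\log(1+r)\ge0.\tag{4}$$

For (a), note that $(z+v,y_z)\in\Omega$ whenever $|v|<t$, and apply (B3).

For $\ell\in\mathcal L$, the slack $\sigma_\ell(x,y)=y-\ell(x)$ is affine and positive on $\Omega$. It satisfies
$$t+\operatorname{gap}(\ell,x)\le\sigma_\ell(p_x)\le\nu\bigl(t+\operatorname{gap}(\ell,x)\bigr).\tag{5}$$
By (B1), the points $p_z\pm\alpha(p_x-p_z)$ lie in $\Omega$ for all $\alpha\ge0$ with $\alpha r<1$. Hence
$$|\sigma_\ell(p_x)-\sigma_\ell(p_z)|\le r\,\sigma_\ell(p_z).\tag{6}$$
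If $D_t(x,z)\le2c_0$, then (4) gives $r<\frac12$, because $2c_0<\frac12-\log\frac32$. Now (5) and (6) prove (b).

In general, $r-\log(1+r)\ge(r-1)/2$, so $1+r\le2(1+\bar D_t(x,z))$. Combining this with (5) and (6), in both orders of $x$ and $z$, proves the first inequality of (c).

For the second, put $\kappa=\nu e^{\rho_t(x,z)}$. By (5), $\sigma_\ell(p_x)\le\kappa\sigma_\ell(p_z)$ for all $\ell$. The point $q=p_z-(p_x-p_z)/(2\kappa)$ thus has $\sigma_\ell(q)\ge\sigma_\ell(p_z)/2\ge t/2$ for all $\ell$. Its first $d$ coordinates lie in $[-2,2]$, so $q\in\Omega$. By (B3),
$$\langle\nabla B(p_z),p_z-p_x\rangle\le2\kappa\nu.$$
Adding the same inequality with $x$ and $z$ exchanged gives $\bar D_t(x,z)\le4\kappa\nu$. ∎

### C.2 Nets

Call a subset of $X$ *$t$-separated* if $\bar D_t\ge c_0$ on all pairs of distinct points.

**Lemma 9 (Packing).** A $t$-separated set $Y$ of $\rho_t$-diameter at most $r$ has $O(e^{rd/2})$ points.

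*Proof.* It suffices to treat finite nonempty $Y$. Put $M=4\nu^2e^r$, so that $0\le D_t\le M$ on $Y\times Y$. For $x,x',z,z'\in Y$,
$$\langle g_t(x)-g_t(x'),z-z'\rangle=D_t(z',x)-D_t(z,x)+D_t(z,x')-D_t(z',x'),$$
which has absolute value at most $2M$.

Fix $x_0\in Y$ and a spanner $v_1,\dots,v_n$ of $Y-x_0$, where $n\le d$. Define $\alpha(x),\beta(x)\in[-1,1]^n$ by
$$x-x_0=\sum_i\alpha_i(x)v_i,\qquad\beta_i(x)=\frac{\langle g_t(x)-g_t(x_0),v_i\rangle}{2M}.$$
For distinct $x,x'\in Y$,
$$\langle\alpha(x)-\alpha(x'),\beta(x)-\beta(x')\rangle=\frac{\bar D_t(x,x')}{2M}\ge\frac{c_0}{2M}.$$
Since $|v+v'|^2\ge4\langle v,v'\rangle$, the points $\alpha(x)+\beta(x)\in[-2,2]^n$ are at mutual distance at least $\sqrt{2c_0/M}$. A volume comparison bounds their number by $O(M^{d/2})$. ∎

Let $Z_t$ be a maximal $t$-separated set. Lemma 9, inequality (2), and maximality give
$$|Z_t|=O(t^{-d/2}),\qquad\min_{z\in Z_t}D_t(x,z)<c_0\quad(x\in X).\tag{7}$$
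Below we use the scales $t_j=2^j\varepsilon$ for $0\le j\le J=\lfloor\log_2(1/\varepsilon)\rfloor$. Thus $\frac12<t_J\le1$.

## Appendix D. Proof of Theorem 1: Selection with Nearly Optimal Memory

In the next two lemmas, coin $i$ shows heads with probability $e^{x_i}$, for an unknown $x\in[-1,0]^d$.

### D.1 Sampling in Two Halves

A machine *announces* a value when it draws that value as part of a single transition. The next state may depend on the value but need not determine it.

**Lemma 10 (Two-half sampler).** Let $Z$ be a finite set. For $z\in Z$, let $w_z>0$ and $n_z\in\{0,\dots,N\}^d$, where $N\ge1$. There is a coin machine with $O(N^{\bar d/2})$ states that always ends by accepting or rejecting, and that announces exactly one element on each accepting run. It announces $z$ and accepts with probability
$$\kappa\,w_z\,e^{\langle n_z,x\rangle},$$
where $\kappa>0$ depends on neither $z$ nor $x$.

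*Proof.* Call $T\subset\mathbb N^d$ a *tree* if it contains $0$ and every other $a\in T$ has a designated parent of the form $a-e_i\in T$. We first find trees $T_1,T_2$ of size $O(N^{\bar d/2})$ with $T_1+T_2\supseteq I^d$, where $I=\{0,\dots,N\}$.

For $d=1$, take $I$ and $\{0\}$. For $d=2k$, take $I^k\times\{0\}^k$ and $\{0\}^k\times I^k$. For $d=2k+1\ge3$, put $q=\lceil\sqrt N\rceil$ and take
$$T_1=\bigl(I^k\times\{0\}^k\times(I\cap q\mathbb Z)\bigr)\cup\bigl(\{0\}^{2k}\times I\bigr),$$
$$T_2=\{0\}^k\times I^k\times\{0,\dots,q-1\}.$$
In the last case, parents are obtained by decreasing the first $2k$ coordinates before the final one. Fix decompositions $n_z=a_z+b_z$ with $a_z\in T_1$ and $b_z\in T_2$.

The first half starts at the root of $T_1$. At a node $a$, it picks $i\in\{0,\dots,d\}$ uniformly. If $i=0$, it stops. Otherwise it flips coin $i$, and moves to $a+e_i$ if this is a child of $a$ and the coin shows heads. In all other cases it rejects. It stops at $a$ with probability
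$$(d+1)^{-\|a\|_1-1}e^{\langle a,x\rangle}.$$

After stopping at $a$, the machine announces each $z$ with $a_z=a$ with probability $\kappa w_z(d+1)^{\|a\|_1+1}$ and moves to the node $b_z$ of $T_2$. It rejects with the remaining probability. We choose $\kappa$ small enough for these numbers to sum to at most one at every node.

The second half walks to the root of $T_2$. At a node $b$ with parent $b-e_i$, it flips coin $i$, moves to the parent on heads, and rejects on tails. It accepts at the root, which it reaches with probability $e^{\langle b_z,x\rangle}$. Multiplying the three probabilities proves the formula. The machine has $O(|T_1|+|T_2|)$ states. ∎

### D.2 Fine-to-Coarse Reconstruction

**Lemma 11.** For every envelope, there is a coin machine with $O(\varepsilon^{-\bar d/2}\log^{\bar d/2+1}(1/\varepsilon))$ states that, for every $x\in[-1,0]^d$, halts almost surely with an output $\ell\in\mathcal L$ satisfying $\mathbb E\operatorname{gap}(\ell,x)=O(\varepsilon)$.

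*Proof.* **Samplers.** Let $L$ be a sufficiently large constant multiple of $\log(1/\varepsilon)$. At scale $t=t_j$, apply Lemma 10 to $Z_t$ with
$$w_z=e^{Lh_z^t(0)},\qquad n_z=\lfloor Lg_t(z)\rfloor+\lceil L\nu/t\rceil\mathbf 1,$$
where the floor is taken coordinatewise. By Lemma 8(a), we may take $N=2\lceil L\nu/t\rceil$. Call the resulting machine sampler $j$.

Apart from a factor common to all $z$, the weight $w_ze^{\langle n_z,x\rangle}$ is within a factor $e^d$ of $e^{-LD_t(x,z)}$. By (7), the announced point $z_j$ therefore satisfies
$$\Pr\bigl[D_{t_j}(x,z_j)>2c_0\mid\text{sampler }j\text{ accepts}\bigr]\le|Z_{t_j}|\,e^{2d-Lc_0}\le\frac{\varepsilon}{J+1}.\tag{8}$$

**Colors.** For $1\le j\le J$, choose a coloring $\chi_j$ of $Z_\varepsilon$ in which distinct points at $\rho_{t_j}$-distance at most $4r_0$ receive different colors. By (2), a $\rho_{t_j}$-ball of radius $4r_0$ has $\rho_\varepsilon$-diameter at most $8r_0+j\log2$. By Lemma 9, it contains $O(2^{jd/2})$ points of $Z_\varepsilon$. Greedy coloring thus uses $O(2^{jd/2})$ colors. Finally, put $\chi_{J+1}(z)=z$. By (7), the same bound on the number of colors holds for $j=J+1$.

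**The machine.** One pass runs samplers $0,\dots,J$ in order. Any rejection starts a new pass. Alongside the sampler's state, the machine stores one color, which it updates as follows.

- When sampler $0$ announces $z_0$, store $\chi_1(z_0)$.
- When sampler $j\ge1$ announces $z_j$ and the stored color is $c$, find $z\in Z_\varepsilon$ with $\chi_j(z)=c$ and $\rho_{t_j}(z,z_j)\le2r_0$. The coloring allows at most one such point. If there is none, use a fixed default point. Replace $c$ by $\chi_{j+1}(z)$.

Each update is part of the announcing transition, so it needs no intermediate state. When sampler $J$ accepts, the stored color is a point $z$, and the machine outputs $\ell_z$.

**Correctness.** Passes are independent and succeed with the same positive probability, so the machine halts almost surely. The samplers' own transitions do not depend on the stored color. In the successful pass, each $z_j$ therefore has the conditional law used in (8).

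By Lemma 8(b), with probability at least $1-\varepsilon$ we have $\rho_{t_j}(x,z_j)\le r_0$ for all $j$. On this event, (2) gives
$$\rho_{t_j}(z_0,z_j)\le\rho_\varepsilon(z_0,x)+\rho_{t_j}(x,z_j)\le2r_0.$$
By induction, every update recovers $z_0$, and the output is $\ell_{z_0}$. Inequality (3) bounds the expected gap by $2\varepsilon e^{r_0}+\varepsilon(\varepsilon+4\sqrt d)=O(\varepsilon)$.

**Size.** While sampler $j$ runs, the stored color takes $O(2^{jd/2})$ values. The total number of states is
$$\sum_{j=0}^JO\left(2^{jd/2}\Bigl(\frac{L}{2^j\varepsilon}\Bigr)^{\bar d/2}\right)=O\bigl((J+1)(L/\varepsilon)^{\bar d/2}\bigr).\qquad∎$$

### D.3 Assembling the Selector

*Proof of Theorem 1.* The selector first draws a frame $\phi$ from the distribution $\lambda$ of Lemma 6. For each probe of $\phi$, it runs one episode of that probe's member. It keeps $\phi$ if each of these episodes plays its probe's choice within $\tau$ steps, and it redraws otherwise. The empty frame is kept after one arbitrary episode.

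This phase uses $O(b\tau)$ memory states and ends almost surely. The retained frame is distributed proportionally to $\lambda_\phi r_\phi(u)$. In particular, $r_\phi(u)>0$, so its coins can be simulated as in Appendix B.

For each listed frame, take the functions of Lemma 7, which are $K$-regular for $K=16dH^3$. Turn every tails outcome into heads with probability $\frac12$. Coin $i$ then has bias $e^{x_i}$, where
$$x_i=\log\frac{1+\theta_i}{2}\in[-1,0].$$
The inverse map $\theta_i=2e^{x_i}-1$ has first and second derivatives bounded by two on this interval. Substituting its Taylor expansion into (1) shows that the functions are $5K$-regular in $x$.

Apply Lemma 5, simulate the machine of Lemma 11, and commit to the label of its output. The selector commits almost surely under every $u$.

If the retained frame controls all relevant choices, Lemmas 5, 7, and 11 bound the expected loss against $V_u^\Pi$ by $O(\varepsilon)+4H\varepsilon$. The other frames have total probability at most $\varepsilon$ and loss at most $H$. The overall loss is thus $O(\varepsilon)$.

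There is one coin machine for each of the $b=O(\log^d(1/\varepsilon))$ listed frames. Since $d+\bar d/2+1\le2d+1$, the size bound follows. ∎

## Appendix E. Proof of Theorem 2: Lower Bounds

Both models have an initial state and two absorbing states, *success* and *failure*. Every action at $s_\iota$ leads to one of these two. Every action at success has reward $1-\gamma$, and all other rewards are zero. The value of an initial action is therefore $\gamma$ times its success probability.

### E.1 Naming a Policy

Let $n\ge1$ be the largest integer with $\gamma/(12dn^2)>\varepsilon$. The actions are the points $c\in\{0,\frac1n,\dots,1\}^d$. For $\theta\in[0,1]^d$, action $c$ succeeds with probability
$$\frac{d+2\langle c,\theta\rangle-|c|^2}{3d}=\frac{d+|\theta|^2-|\theta-c|^2}{3d}\in[0,1].$$
This is affine in $\theta$. The actions include the unit vectors, so the uncertainty polytope has dimension $d$.

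If $\theta$ is a grid point, action $c$ loses $\gamma|\theta-c|^2/(3d)$. By convexity, an action distribution with mean $\bar c$ loses at least $\gamma|\theta-\bar c|^2/(3d)$.

A controller with $m$ memory states has at most $m$ such means at $s_\iota$, and so does a portfolio with $m$ members. If $m<(n+1)^d$, some grid point is at distance at least $1/(2n)$ from all of them. At that point, every episode has expected loss at least $\gamma/(12dn^2)>\varepsilon$. Regret at most $\varepsilon$ therefore requires
$$m\ge(n+1)^d\ge\bigl(\gamma/(12d\varepsilon)\bigr)^{d/2}.$$
This proves (a).

### E.2 Resolving One Boundary

Take two actions with success probabilities $\theta$ and $1-\theta$, where $\theta\in[\frac14,\frac34]$. The two constant policies form a portfolio of regret zero.

Fix an $m$-state controller, and put $\Delta=1/(16m)$ and $\theta_\pm=\frac12\pm\Delta$. Each episode contains exactly one uncertain transition. Every transition probability of the memory chain between episode starts thus has the form $\alpha\theta+\beta(1-\theta)$ with $\alpha,\beta\ge0$. The chains at $\theta_+$ and $\theta_-$ have the same support, and corresponding probabilities differ by a factor of at most $\theta_+/\theta_-\le e^{5\Delta}$.

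We use the Markov chain tree theorem for general finite chains (Leighton and Rivest 1986). It expresses the long-run frequency of a state, from a given start, as a ratio of two sums over spanning forests. The index sets depend only on the two states and the support graph. Each summand is a product of at most $m-1$ transition probabilities. Long-run frequencies in our two chains therefore differ by a factor of at most $e^{10m\Delta}<2$.

Let $q_\pm$ be the long-run probability of starting an episode with the first action under $\theta_\pm$. Then $q_+\le2q_-$, so $\max\{1-q_+,q_-\}\ge\frac13$. The regrets at the two realizations are $2\gamma\Delta(1-q_+)$ and $2\gamma\Delta q_-$. One of them is at least $2\gamma\Delta/3=\gamma/(24m)$, which proves (b). ∎

## Appendix F. Proof of Theorem 4: Fast Selection

Fix an envelope. For $t\le\frac12$ and $v\in Z_{2t}$, define
$$\mathcal N_t(v)=\{z\in Z_t:\rho_t(z,v)\le2r_0+\log2\},$$
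$$\omega_t(v)=\max_{z\in\mathcal N_t(v)}|g_t(z)-g_t(v)|.$$
The set $\mathcal N_t(v)$ is nonempty by (7) and Lemma 8(b). It has $O(1)$ elements by Lemma 9.

### F.1 The Total Cost of Local Comparisons

**Lemma 12 (Total oscillation).** $\sum_{v\in Z_{2t}}\omega_t(v)=O(t^{-(d+1)/2})$.

*Proof.* The map $\Phi(x)=x+tg_t(x)$ is continuous on $X$ and has norm $O(1)$. Since $\bar D_t\ge0$, it satisfies
$$|\Phi(x)-\Phi(z)|^2\ge\max\bigl\{4t\bar D_t(x,z),\ t^2|g_t(x)-g_t(z)|^2\bigr\}.\tag{9}$$
Cover $\Phi(X)$ by $O(t^{-d/2})$ balls of radius $\sqrt t/2$, with centers $\Phi(y)$ for $y$ in a set $Y\subset X$. If $\Phi(x)$ lies in the ball of $y$, then (9) gives $\bar D_t(x,y)\le\frac1{16}<2c_0$. Hence $\rho_t(x,y)\le r_0$.

Fix $v$ and a point $z$ attaining $\omega_t(v)$. Let $x=v+\alpha(z-v)$ with $0\le\alpha<1$. From $\bar D_t(z,x)\ge0$ we get $\langle g_t(x),z-v\rangle\le\langle g_t(z),z-v\rangle$, and so $\bar D_t(x,v)\le\bar D_t(z,v)$. The two inequalities of Lemma 8(c) now show that the whole segment $[v,z]$ lies within $\rho_t$-distance $O(1)$ of $v$.

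By (9), the image of this segment under $\Phi$ is a path whose endpoints are at least $t\,\omega_t(v)$ apart. Each ball has diameter $\sqrt t$, so the path meets at least $\sqrt t\,\omega_t(v)$ balls. Charge $v$ to each of them.

A ball with center $\Phi(y)$ is charged only by points $v\in Z_{2t}$ with $\rho_{2t}(v,y)\le\rho_t(v,y)=O(1)$. By Lemma 9, there are $O(1)$ such points. Therefore $\sqrt t\sum_v\omega_t(v)=O(|Y|)=O(t^{-d/2})$. ∎

### F.2 Coarse-to-Fine Selection

*Proof of Theorem 4.* For each used uncertain choice, take its probes with the member supplied by the covering assumption. A spanner of their directions gives a frame that controls all these choices. It also controls every certain choice, whose directions are zero. Lemma 7 thus applies at every $u$, and each coin flip takes at most $1/p$ episodes in expectation. Apply Lemma 5 directly in the coordinates $x=\theta(u)$, so that coin $i$ has bias $x_i$.

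**Comparisons.** Let $k=O(1)$ bound the sizes of $Z_{t_J}$ and of all sets $\mathcal N_t(v)$, and put $c_1=c_0/k$. Let $L$ be a sufficiently large constant multiple of $\log(1/\varepsilon)$.

To compare $z,z'\in Z_t$, consider the affine function $\varphi=h_z^t-h_{z'}^t$. If it has no zero in $[0,1]^d$, its sign is known in advance. Otherwise, $|\varphi|\le M$ on that cube, where
$$M=1+\sqrt d\,|g_t(z)-g_t(z')|.$$
Run a counter from $0$ until it reaches $\pm n$, where $n=\lceil ML\rceil$. In each step, flip all coins to obtain $\xi\in\{0,1\}^d$. Move up with probability $(1+\varphi(\xi)/M)/2$ and down otherwise. Declare $z$ the winner at $n$ and $z'$ the winner at $-n$.

This is a simple random walk with drift $\mu=\varphi(x)/M$. By the gambler's ruin formulas, it takes at most $n^2$ steps in expectation and exits against the drift with probability at most $e^{-2|\mu|n}$. The winner's score at $x$ is thus within $c_1$ of the larger of the two scores, except with probability $e^{-2c_1L}$. The comparison uses $O(ML)$ states.

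**Descent.** Process $j=J,J-1,\dots,0$. At scale $t_J$, the candidates are all of $Z_{t_J}$. At each later scale $t$, they are $\mathcal N_t(v)$, where $v$ is the previous winner. Scan the candidates, comparing each with the current leader. If $z$ wins at scale $\varepsilon$, commit to the label of $\ell_z$.

By the choice of $L$, all comparisons succeed with probability at least $1-\varepsilon$. On this event, we claim that the winner at each scale $t$ is within $\rho_t$-distance $r_0$ of $x$.

Let $z^*\in Z_t$ satisfy $D_t(x,z^*)<c_0$. It is a candidate at the first scale. At later scales, induction, Lemma 8(b), and (2) give
$$\rho_t(z^*,v)\le\rho_t(z^*,x)+\rho_{2t}(x,v)+\log2\le2r_0+\log2,$$
so it is again a candidate. The winner $z$ therefore has $D_t(x,z)\le c_0+kc_1=2c_0$, and Lemma 8(b) proves the claim. By (3) and Lemmas 5 and 7, the expected loss is $O(\varepsilon)$.

**Size and time.** At scale $t<t_J$, the machine stores $v$, two indices into $\mathcal N_t(v)$, and the state of one comparison. By (7) and Lemma 12, this takes
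$$\sum_{v\in Z_{2t}}O\bigl(L(1+\omega_t(v))\bigr)=O\bigl(Lt^{-(d+1)/2}\bigr)$$
states. The first scale takes $O(L)$ states, and there are $O(\varepsilon^{-d/2})$ final states.

By Lemma 8(a), the comparisons at scale $t$ use $O(L^2/t^2)$ flips in expectation. Both sums over scales are geometric. They give $O(L\varepsilon^{-(d+1)/2})$ memory states and $O(L^2\varepsilon^{-2}/p)$ expected episodes. ∎
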